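\documentclass[12pt,a4paper]{amsart}

\usepackage{amssymb,amsthm,amsmath,enumerate}
\usepackage{hyperref}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[Local bounds for Markov products]{On local bounds for Markov products of copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

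\begin{abstract}
For a bivariate copula $C$, let $\Psi(C)$ be the Markov product $C^T*C$. Drnov\v{s}ek, Kokol Bukov\v{s}ek and Stopar found the exact bounds for the diagonal section of $\Psi(C)$ when one diagonal value is known. We remove the restriction to the diagonal. For any two points of the unit square we describe all pairs of values that $\Psi(C)$ can take there, by explicit inequalities in a few auxiliary variables. If the known value lies on the diagonal, we obtain closed formulas for the exact lower and upper bound on the whole square. The two-point description extends to bivariate margins of exchangeable $N$-copulas for every $N\ge2$ and, when both points are diagonal, to every dimension. In the bivariate case we also treat any number of points $(a_i,b_i)$ for which the intervals $[a_i,b_i]$ are nested.
\end{abstract}

\maketitle

\section{Introduction}

By Sklar's theorem \cite{Skl59}, the dependence structure of a continuous random vector is encoded in its copula. This copula is seldom known completely, so one asks how much partial information restricts it. For one known value the classical answer is the pair of local bounds in \cite[Theorem~3.2.3]{Nel06}. Values on a compact set are considered in \cite{Ta11}, and values at two points in arbitrary dimension in \cite{KKOSS23}. Within a smaller class of copulas such bounds need no longer be exact.

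One important class comes from Chatterjee's rank correlation $\xi$, see \cite{Ch21,DSS13}. Let $\Psi(C)=C^T*C$, where $*$ is the Markov product of \cite{DNO92}. By \cite[Theorem~4]{Fu24},
$$\xi(C)=6\int_0^1\Psi(C)(u,u)\,du-2,$$
and the values of $\Psi(C)$ off the diagonal enter further measures of dependence studied in \cite{Fu24}. The copula $\Psi(C)$ is the distribution function of two conditionally independent copies of a uniform random variable. It is therefore a margin of an exchangeable $N$-copula for every $N$; see \cite{Mai20} for a survey of extendibility.

Fuchs \cite[Corollary~1]{Fu24} proved that $\Psi(C)(u,v)\ge\max\{u^2,u-v+v^2\}$ for $u\le v$. The closest earlier work is that of Drnov\v{s}ek, Kokol Bukov\v{s}ek and Stopar \cite[Theorems~5.5 and~6.8]{DKS26}. They found the exact bounds for $\Psi(C)(u,u)$ given $\Psi(C)(a,a)$, using positive semidefinite $3\times3$ matrices.

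We extend their theorems in three ways. First, both points may be anywhere in the unit square (Theorems~\ref{thm:comp} and~\ref{thm:nest}). In general the attainable pairs of values are described by inequalities with auxiliary variables. When the known value is on the diagonal, we eliminate these variables and obtain both bounds in closed form at every point (Theorem~\ref{thm:square}). Second, the two-point problem is solved for bivariate margins of exchangeable $N$-copulas for each finite $N$. These classes range from all symmetric copulas ($N=2$) down to the range of $\Psi$ ($N=\infty$). Third, for two diagonal points we find the exact bounds in every dimension $k$ and for every $N\ge k$ (Theorem~\ref{thm:diag}). There the lower bound is explicit, and the upper bound is obtained by inverting it. In the bivariate case we also handle any number of nested points (Theorem~\ref{thm:many}), with a closed criterion for $\Psi(C)$ on the opposite diagonal.

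In place of matrices we use one concave function of two variables. The reduction in Proposition~\ref{prop:reduce} is a randomized form of the weight-shifting argument of Motzkin and Straus \cite{MS65}. From \cite{DKS26} we borrow the use of checkerboard copulas as extremal examples, the reflection by survival copulas, and the idea of interchanging the two points to get an upper bound from a lower one.

Section~\ref{sec:prelim} introduces the classes of copulas and two elementary lemmas. Section~\ref{sec:vectors} translates the problem into one about random vectors. Comparable points are treated in Section~\ref{sec:comp}, and the result is applied to diagonal sections in Section~\ref{sec:diag}. Section~\ref{sec:nest} deals with nested points. The closed formulas for the range of $\Psi$ are derived in Section~\ref{sec:square}, and some remarks close the paper.

\section{Preliminaries}\label{sec:prelim}

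We write $\II=[0,1]$ and use the words increasing and decreasing in the weak sense. A \emph{$k$-copula} $K$ is the distribution function of $k$ random variables, each uniform on $\II$. Its \emph{diagonal section} is $\delta_K(u)=K(u,\dots,u)$. It is a \emph{checkerboard copula} if it has a density that is constant on the boxes of a finite grid.

\begin{definition}
Let $k\ge2$. For a finite $N\ge k$, let $\cE_{k,N}$ be the set of distribution functions of $(V_1,\dots,V_k)$, where $(V_1,\dots,V_N)$ is an exchangeable random vector with uniform margins. Let $\cE_{k,\infty}$ be the set of all copulas
$$\Psi_k(C)(u_1,\dots,u_k)=\int_0^1\prod_{i=1}^k\partial_1C(t,u_i)\,dt,$$
where $C$ is a bivariate copula.
\end{definition}

Thus $\Psi_2=\Psi$, and $\cE_{2,\infty}$ is the range of $\Psi$. From now on $k$ and $N\in\{k,k+1,\dots,\infty\}$ are fixed.

If $N=\infty$, let $\varphi(x)=x^k$. Otherwise let $\varphi$ be the piecewise linear function on $\II$ with nodes $\varphi(j/N)=\binom jk/\binom Nk$, $j=0,\dots,N$. The differences $\binom{j+1}k-\binom jk=\binom j{k-1}$ increase, so in both cases $\varphi$ is convex, with $\varphi(0)=0$ and $\varphi(1)=1$. Hence $\eta(x)=x-\varphi(x)$ is concave and nonnegative.

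To each $K\in\cE_{k,N}$ we attach a random distribution function $(X_u)_{u\in\II}$ with $\EE X_u=u$. For finite $N$ it is the empirical distribution function of $V_1,\dots,V_N$, as in \cite{DF80}. For $K=\Psi_k(C)$ it is the conditional distribution function of $V$ given $U$, where $(U,V)$ has copula $C$. Put $c_N=N/(N-1)$ and $c_\infty=1$. Then
\begin{align}
u-\delta_K(u)&=\EE\,\eta(X_u),\label{eq:rep1}\\
a-K(a,b)&=c_N\,\EE\big[X_a(1-X_b)\big]\qquad\text{if $k=2$ and $a\le b$.}\label{eq:rep2}
\end{align}
For $N=\infty$ this is the definition of $\Psi_k$. For finite $N$ it follows by averaging over all choices of $k$ distinct indices. If $k=2$, then $\eta(x)=c_Nx(1-x)$ for all $x$ when $N=\infty$, and for all multiples $x$ of $1/N$ otherwise.

For $p,q\ge0$ define
$$H(p,q)=(p+q)\,\eta\Big(\frac p{p+q}\Big),\qquad H(0,0)=0.$$
For the range of $\Psi$ this is $H(p,q)=pq/(p+q)$, and for $k=N=2$ it is $\min\{p,q\}$. As the perspective of $\eta$, the function $H$ is continuous, nonnegative, concave and positively homogeneous, and it vanishes on both axes. It is therefore superadditive, additive on proportional vectors, and increasing in each variable. For bounded random variables $R_1,R_2\ge0$ and an event $\Omega$, Jensen's inequality gives
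\begin{equation}\label{eq:jensen}
\EE\big[H(R_1,R_2)\one_\Omega\big]\le H\big(\EE[R_1\one_\Omega],\EE[R_2\one_\Omega]\big).
\end{equation}
For $\mu,p,q,r\ge0$ let
$$\Phi(\mu;p,q,r)=\max_{0\le z\le r}\Big(\min\{\mu,H(p,z)\}+H(q,r-z)\Big).$$
This function is continuous and increasing in $\mu$. We define $\widehat\Phi$ in the same way from $\widehat H(p,q)=H(q,p)$. If $k=2$, then $\widehat H=H$ and $\widehat\Phi=\Phi$.

\begin{lemma}\label{lem:Phi}
Let $p+q>0$ and $z^*=pr/(p+q)$.
\begin{enumerate}[(i)]
\item The function $G(z)=H(p,z)+H(q,r-z)$ increases on $[0,z^*]$ and decreases on $[z^*,r]$, and $G(z^*)=H(p+q,r)$.
\item If $\mu\ge H(p,z^*)$, then $\Phi(\mu;p,q,r)=H(p+q,r)$. If $\mu=H(p,z_0)$ with $z_0\in[0,z^*]$, then $\Phi(\mu;p,q,r)=\mu+H(q,r-z_0)$.
\item Let $R_1,R_2,R_3\ge0$ be bounded random variables with means $p,q,r$. If $\EE H(R_1,R_3)\le\mu$, then $\EE H(R_1+R_2,R_3)\le\Phi(\mu;p,q,r)$.
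\end{enumerate}
The same statements hold for $\widehat H$ and $\widehat\Phi$.
\end{lemma}

\begin{proof}
(i): The function $G$ is concave, and $G\le H(p+q,r)$ by superadditivity. Equality holds at $z^*$, where the two vectors are proportional.

(ii): The expression maximized in $\Phi$ is at most $G(z)$. In the first case it equals $G(z^*)$ at $z^*$. In the second case it equals $G(z_0)=\mu+H(q,r-z_0)$ at $z_0$. It does not exceed this value for $z\le z_0$ by (i), nor for $z\ge z_0$ by monotonicity of $H$.

(iii): Let $Z=R_1R_3/(R_1+R_2)$, with $Z=0$ if the denominator vanishes. Then $0\le Z\le R_3$ and
$$H(R_1+R_2,R_3)=H(R_1,Z)+H(R_2,R_3-Z).$$
Put $z=\EE Z$. By monotonicity and \eqref{eq:jensen}, the two terms have expectations at most $\min\{\mu,H(p,z)\}$ and $H(q,r-z)$.

All the properties of $H$ used here are shared by $\widehat H$.
\end{proof}

\begin{lemma}\label{lem:quad}
If a convex set $S\subseteq\RR^2$ meets each of the four closed axis-parallel quadrants with vertex $\mathbf z$, then $\mathbf z\in S$.
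\end{lemma}

\begin{proof}
Choose a point of $S$ in each quadrant. If $\mathbf z$ were outside their convex hull, some linear functional would be strictly smaller at all four points than at $\mathbf z$. But on one of the quadrants that functional is minimal at $\mathbf z$.
\end{proof}

\section{Random vectors associated to extendible copulas}\label{sec:vectors}

The copulas in $\cE_{2,N}$ are symmetric and agree on the boundary of $\II^2$. By a \emph{point} we therefore mean a pair $P=(a,b)$ with $0<a\le b<1$. \emph{If $k>2$, only points with $a=b$ are allowed.} The \emph{defect} of $K$ at $P$ is
$$m_K(P)=a-K(a,b,\dots,b).$$
We wish to find the sets
$$\cR(P_1,\dots,P_n)=\big\{(m_K(P_1),\dots,m_K(P_n))\mid K\in\cE_{k,N}\big\}.$$
Points $P_l=(a_l,b_l)$ are \emph{nested} if $a_1\le\dots\le a_n\le b_n\le\dots\le b_1$. Any two points, suitably ordered, are nested or comparable coordinatewise.

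The coordinates of $P_1,\dots,P_n$ cut $\II$ into intervals, called \emph{cells}. With respect to $P=(a,b)$, a cell is \emph{left}, \emph{inner} or \emph{right} if it lies in $[0,a]$, $[a,b]$ or $[b,1]$, respectively. Two cells are \emph{separated} if one is left and the other is right for some $P_l$.

A \emph{weight vector} $\by$ assigns a nonnegative number to each cell, and $\bp$ is the vector of cell lengths. Let $\ell_P(\by)$ and $r_P(\by)$ be the total weights of the left and the right cells, and put
$$H_P(\by)=H\big(\ell_P(\by),r_P(\by)\big).$$
We call $\by$ \emph{simple} if for no $P_l$ does its support contain a left, an inner and a right cell. When we list cells later on, some may have length zero. These always carry weight zero.

The first proposition will give all necessary conditions.

\begin{proposition}\label{prop:reduce}
Suppose that $n=2$ or that the points are nested. For every $K\in\cE_{k,N}$ there is a bounded random weight vector $\bY$ such that $\EE\bY=\bp$, any two cells in the support of $\bY$ are separated, and $m_K(P_l)=\EE H_{P_l}(\bY)$ for all $l$.
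\end{proposition}

\begin{proof}
Let $\bY$ be the vector of increments of $X_u$ over the cells. Then $\EE\bY=\bp$, and the entries of $\bY$ add up to $1$. If $k>2$, any two cells are separated and \eqref{eq:rep1} proves the claim.

Let $k=2$. By \eqref{eq:rep2}, each of the given points $P$ satisfies
\begin{equation}\label{eq:prod}
m_K(P)=c_N\,\EE\big[\ell_P(\bY)\,r_P(\bY)\big].
\end{equation}
Take two cells $i,j$ that are not separated. If $Y_i+Y_j>0$, move this whole weight to cell $i$ with conditional probability $Y_i/(Y_i+Y_j)$, and to cell $j$ otherwise. The conditional mean of the new vector is $\bY$. Since $i$ and $j$ are not separated, one of the factors $\ell_P$, $r_P$ is unaffected by the move, and the other is linear. So \eqref{eq:prod} and $\EE\bY=\bp$ remain true. The move does not enlarge the support, and for finite $N$ the entries remain multiples of $1/N$. After doing this once for each such pair, any two cells in the support are separated.

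The resulting vector is simple. For nested points no three cells are pairwise separated. For two points $P,Q$, suppose that the support contains cells $i,j,j'$ that are left, inner and right for $P$. Then $Q$ must separate both $i,j$ and $j,j'$, so $j$ is both right and left for $Q$, which is impossible.

Consequently either $\ell_P(\bY)r_P(\bY)=0$ or $\ell_P(\bY)+r_P(\bY)=1$. In both cases $c_N\ell_P(\bY)r_P(\bY)=H_P(\bY)$.
\end{proof}

The second proposition supplies the extremal copulas. The rounding in its proof is the one used in systematic sampling \cite{Ma49}.

\begin{proposition}\label{prop:construct}
Let $\by^1,\dots,\by^s$ be simple weight vectors whose sum is at most $\bp$ entrywise. Then there is a checkerboard copula $A\in\cE_{k,N}$ with
\begin{equation}\label{eq:construct}
m_A(P_l)=\sum_{j=1}^sH_{P_l}(\by^j)\qquad\text{for all }l.
\end{equation}
If $N=\infty$, then $A=\Psi_k(A_1)$ for a checkerboard copula $A_1$.
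\end{proposition}

\begin{proof}
Vectors supported on at most one cell contribute nothing to \eqref{eq:construct}. So we may assume that all $\by^j$ are nonzero and that their sum is $\bp$. Let $0=t_0<\dots<t_e=1$ be the endpoints of the cells. Let $w_j$ be the total weight of $\by^j$, and let $w_jx^j_i$ be the weight it gives to $[0,t_i]$. Choose $J=j$ with probability $w_j$, and let $U$ be independent of $J$ and uniform on $[0,1)$. Put
$$X_{t_i}=x_i^J\ \text{ if }N=\infty,\qquad X_{t_i}=\lfloor Nx_i^J+U\rfloor/N\ \text{ otherwise}.$$
Then $0=X_{t_0}\le\dots\le X_{t_e}=1$. Given $J=j$, the variable $X_{t_i}$ has mean $x_i^j$, and $\eta$ is affine between its possible values. Hence $\EE X_{t_i}=t_i$ and $\EE[\eta(X_{t_i})\mid J=j]=\eta(x_i^j)$.

If $N=\infty$, let $A_1$ be the checkerboard copula whose matrix of masses has rows $\by^1,\dots,\by^s$, and let $A=\Psi_k(A_1)$. If $N$ is finite, place $N(X_{t_i}-X_{t_{i-1}})$ independent uniform points in each cell $[t_{i-1},t_i]$, and list all $N$ points in uniformly random order. This gives an exchangeable vector with uniform margins. Its $k$-margin $A$ is a checkerboard copula. In both cases \eqref{eq:rep1} and \eqref{eq:rep2} hold for $A$ with the variables $X_{t_i}$.

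For a diagonal point, \eqref{eq:construct} now follows from \eqref{eq:rep1}. Let $k=2$ and $P=(a,b)$, and condition on $J=j$. If $\by^j$ has no left or no right weight, then $X_a(1-X_b)=0=H_P(\by^j)$. Otherwise it has no inner weight, so $X_a=X_b$. Then $c_NX_a(1-X_b)=\eta(X_a)$, which has conditional mean $H_P(\by^j)/w_j$. Now apply \eqref{eq:rep2}.
\end{proof}

A vector of defects of the form \eqref{eq:construct} will be called \emph{constructible}. The zero vector is constructible. The constructible vectors form a convex set, because two families of weight vectors can be multiplied by $t$ and $1-t$ and then united.

\begin{remark}\label{rem:one}
For one point, the two propositions and \eqref{eq:jensen} give $\cR(P)=[0,H(a,1-b)]$. In particular,
$$\Psi(C)(u,v)\ge\frac{u^2}{1+u-v}\qquad(0<u\le v<1)$$
is the exact bound in the absence of constraints. Off the diagonal it is larger than the bound of \cite[Corollary~1]{Fu24}. The right-hand side is the convex envelope of $uv$ on the triangle $u\le v$, which is known in optimization, see \cite{Li05}.
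\end{remark}

\section{Bounds at two comparable points}\label{sec:comp}

In this section $P=(a,b)$ and $Q=(u,v)$ are points with $a\le u$ and $b\le v$. We number the cells
$$[0,a],\qquad[a,\min\{b,u\}],\qquad[b,u],\qquad[\max\{b,u\},v],\qquad[v,1]$$
from $1$ to $5$ and denote their lengths by $p_1,\dots,p_5$. If $u<b$, cell $3$ is empty and $p_3=0$. The remaining cell $[u,b]$ is then inner for both points, and we omit it from the notation. In either case $p_2+p_3=u-a$, $p_3+p_4=v-b$, and
$$H_P(\by)=H(y_1,y_3+y_4+y_5),\qquad H_Q(\by)=H(y_1+y_2+y_3,y_5).$$
The separated pairs are $13$, $14$, $15$, $25$ and $35$. Consider the following conditions on $\mu,\nu\ge0$.
\begin{enumerate}
\item[(C1)] $\nu\le\Phi(\mu;a,u-a,1-v)$.
\item[(C2)] $\mu\le\widehat\Phi(\nu;1-v,v-b,a)$.
\item[(C3)] There are $x\in[0,p_1]$ and $y\in[0,p_5]$ such that
\begin{align*}
\mu&\le H(x,p_3+y)+H(p_1-x,p_4),\\
\nu&\le H(x+p_3,y)+H(p_2,p_5-y).
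\end{align*}
\end{enumerate}

\begin{proposition}\label{prop:comp1}
Every $(\mu,\nu)\in\cR(P,Q)$ satisfies {\rm(C1)--(C3)}.
\end{proposition}

\begin{proof}
Take $\bY$ from Proposition~\ref{prop:reduce}. By monotonicity, $\EE H(Y_1,Y_5)\le\min\{\mu,\nu\}$. Lemma~\ref{lem:Phi}(iii), applied to $(Y_1,Y_2+Y_3,Y_5)$, gives (C1). Its version for $\widehat H$, applied to $(Y_5,Y_3+Y_4,Y_1)$, gives (C2).

If $Y_4>0$, the support lies in $\{1,4\}$, so $H_P(\bY)=H(Y_1,Y_4)$ and $H_Q(\bY)=0$. If $Y_2>0$, it lies in $\{2,5\}$, so $H_P(\bY)=0$ and $H_Q(\bY)=H(Y_2,Y_5)$. Let $\Omega=\{Y_2=Y_4=0\}$, $x=\EE[Y_1\one_\Omega]$ and $y=\EE[Y_5\one_\Omega]$. Inequality \eqref{eq:jensen} on these three events, together with monotonicity of $H$, gives (C3).
\end{proof}

\begin{proposition}\label{prop:comp2}
If $\mu,\nu\ge0$ satisfy {\rm(C1)--(C3)}, then $(\mu,\nu)$ is constructible.
\end{proposition}

\begin{proof}
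By Lemma~\ref{lem:quad} it suffices to find a constructible pair in each quadrant with vertex $(\mu,\nu)$. The lower left quadrant contains $(0,0)$.

Let $z$ attain the maximum defining $\Phi$ in (C1), and choose $z'\le z$ with $H(p_1,z')=\min\{\mu,H(p_1,z)\}$. The simple vectors
$$(p_1,0,0,0,z'),\qquad(0,p_2,p_3,0,p_5-z)$$
give the pair $\big(H(p_1,z'),\Phi(\mu;a,u-a,1-v)\big)$, which lies in the upper left quadrant.

Next let $z$ attain the maximum in (C2), and choose $z'\le z$ with $H(z',p_5)=\min\{\nu,H(z,p_5)\}$. The simple vectors $(z',0,0,0,p_5)$ and $(p_1-z,0,p_3,p_4,0)$ give a pair in the lower right quadrant.

Finally, with $x,y$ from (C3), the simple vectors
$$(x,0,p_3,0,y),\qquad(p_1-x,0,0,p_4,0),\qquad(0,p_2,0,0,p_5-y)$$
give the two right-hand sides in (C3). This pair lies in the upper right quadrant.
\end{proof}

Together, the two propositions settle the comparable case.

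\begin{theorem}\label{thm:comp}
Let $P=(a,b)$ and $Q=(u,v)$ be points with $a\le u$ and $b\le v$, both diagonal if $k>2$. Then $\cR(P,Q)$ consists exactly of the pairs $\mu,\nu\ge0$ satisfying {\rm(C1)--(C3)}, and all of them are constructible.

If $m_K(P)=\mu\in[0,H(a,1-b)]$ is prescribed, the smallest value of $m_K(Q)$ over $\cE_{k,N}$ is the least $\nu\ge0$ satisfying {\rm(C2)}. The largest value is the greatest $\nu$ satisfying {\rm(C1)} and {\rm(C3)}. If $m_K(Q)=\nu\in[0,H(u,1-v)]$ is prescribed, the same holds for $m_K(P)$, with {\rm(C1)} and {\rm(C2)} interchanged.
\end{theorem}

\begin{proof}
The first claim is Propositions~\ref{prop:comp1} and~\ref{prop:comp2}. All three conditions define closed sets. For fixed $\mu$, condition (C2) is preserved when $\nu$ increases, while (C1) and (C3) are preserved when $\nu$ decreases. By Remark~\ref{rem:one}, some $\nu\ge0$ satisfies all three. This gives the two extreme values. The argument for fixed $\nu$ is the same.
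\end{proof}

\begin{example}
Let $K=\Psi(C)$, $a<u$, $d=K(a,b)$ and $T=1+u-v$. Apply Lemma~\ref{lem:Phi}(ii) with $z_0=a(a-d)/d$. For $d\ge au/T$, condition (C1) becomes
$$K(u,v)\ge d+\frac{d(u-a)^2}{Td-a^2}.$$
The case $a=b$, $u=v$ is \cite[Proposition~5.1]{DKS26}.
\end{example}

\section{Bounds for the diagonal section in arbitrary dimension}\label{sec:diag}

Let $a\in(0,1)$. By Remark~\ref{rem:one}, the possible values of $d=\delta_K(a)$ fill $[\varphi(a),a]$. For such $d$, the intermediate value theorem gives $a^*\in[a,1]$ and $a^{**}\in[0,a]$ with
$$\frac{\varphi(a^*)}{a^*}=\frac da,\qquad\frac{1-\varphi(a^{**})}{1-a^{**}}=\frac{1-d}{1-a}.$$
Put $\lambda_1=(a-a^{**})/(1-a^{**})$ and $\lambda_2=1-a/a^*$. For $u\in(0,1)$, $u\ne a$, define
$$\underline\delta_{a,d}(u)=\begin{cases}
d-\lambda_1+\lambda_1\,\varphi\big(1-\frac{a-u}{\lambda_1}\big);&\text{if }a^{**}<u<a,\\[1mm]
d+\lambda_2\,\varphi\big(\frac{u-a}{\lambda_2}\big);&\text{if }a<u<a^*,\\[1mm]
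\varphi(u);&\text{otherwise.}
\end{cases}$$
The next lemma shows in particular that the choice of $a^*$ and $a^{**}$ does not matter.

\begin{lemma}\label{lem:delta}
We have
$$u-\underline\delta_{a,d}(u)=\begin{cases}\Phi(a-d;a,u-a,1-u);&\text{if }u>a,\\ \widehat\Phi(a-d;1-a,a-u,u);&\text{if }u<a.\end{cases}$$
Hence $\underline\delta_{a,d}(u)\ge\varphi(u)$, and $\underline\delta_{a,d}(u)$ is continuous and increasing in $d$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:Phi}(ii). For $u>a$ we have $z^*=a(1-u)/u$, and $z_0=a(1-a^*)/a^*$ satisfies $H(a,z_0)=a\eta(a^*)/a^*=a-d$. If $u\ge a^*$, then $z_0\ge z^*$ and $\Phi=\eta(u)$. Otherwise $z_0<z^*$ and
$$\Phi=a-d+H(u-a,1-u-z_0)=a-d+\lambda_2\,\eta\Big(\frac{u-a}{\lambda_2}\Big).$$

For $u<a$ we have $z^*=(1-a)u/(1-u)$, and $z_0=(1-a)a^{**}/(1-a^{**})$ satisfies $\widehat H(1-a,z_0)=a-d$. If $u\le a^{**}$, then $z_0\ge z^*$ and $\widehat\Phi=\eta(u)$. Otherwise
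$$\widehat\Phi=a-d+H(u-z_0,a-u)=a-d+\lambda_1\,\eta\Big(1-\frac{a-u}{\lambda_1}\Big).$$
Substituting $\eta(x)=x-\varphi(x)$ proves the formula. The last claims follow because both expressions are at most $\eta(u)$ and are continuous and increasing in $a-d$.
\end{proof}

\begin{theorem}\label{thm:diag}
Let $2\le k\le N\le\infty$ with $k$ finite, let $a,u\in(0,1)$ be distinct, and let $d\in[\varphi(a),a]$. The values $\delta_K(u)$ of the copulas $K\in\cE_{k,N}$ with $\delta_K(a)=d$ form exactly the interval $[\underline\delta_{a,d}(u),\overline\delta_{a,d}(u)]$, where
$$\overline\delta_{a,d}(u)=\max\big\{w\in[\varphi(u),u]\mid\underline\delta_{u,w}(a)\le d\big\}.$$
Each value is attained by a checkerboard copula.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:comp} to $(a,a)$ and $(u,u)$, taken in increasing order, with defects $a-d$ and $u-w$. Here $p_2=p_4=0$, so we may take $x=p_1$ and $y=p_5$ in (C3). It then says that $d\ge\varphi(a)$ and $w\ge\varphi(u)$. By Lemma~\ref{lem:delta}, the other two conditions are $w\ge\underline\delta_{a,d}(u)$ and $d\ge\underline\delta_{u,w}(a)$. By the same lemma, for $w\in[\varphi(u),u]$ the latter is equivalent to $w\le\overline\delta_{a,d}(u)$.
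\end{proof}

\begin{example}
For $k=2$ and $N=\infty$ we get $a^*=d/a$, $a^{**}=(a-d)/(1-a)$, and the lower bound of \cite[Theorem~5.5]{DKS26}. For $k=3$, $N=\infty$, $a=\frac49$ and $d=\frac{16}{81}$ we get $a^{**}=\frac13$ and $a^*=\frac23$. The exact lower bound is
$$\Psi_3(C)(u,u,u)\ge\begin{cases}
\frac5{162}+36\big(u-\frac5{18}\big)^3;&\text{if }\frac13\le u\le\frac49,\\[1mm]
\frac{16}{81}+9\big(u-\frac49\big)^3;&\text{if }\frac49\le u\le\frac23,\\[1mm]
u^3;&\text{otherwise.}
\end{cases}$$
\end{example}

\section{Bounds at nested points}\label{sec:nest}

In this section $k=2$. We begin with two points $P=(a,b)$ and $Q=(u,v)$ such that $a\le u\le v\le b$. The cell $[u,v]$ is inner for both and is omitted. The other cells have lengths
$$p_1=a,\qquad p_2=u-a,\qquad p_3=b-v,\qquad p_4=1-b.$$
The separated pairs are $13$, $14$, $23$ and $24$, and
$$H_P(\by)=H(y_1,y_4),\qquad H_Q(\by)=H(y_1+y_2,y_3+y_4).$$

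The class $\cE_{2,N}$ is closed under passing to the survival copula $\widehat K$. For finite $N$, replace $V_i$ by $1-V_i$. For $N=\infty$, use $\Psi(\widehat C)=\widehat{\Psi(C)}$ from \cite[Lemma~4.1]{DKS26}. Since $m_{\widehat K}(1-b,1-a)=m_K(a,b)$, reversing the order of $p_1,\dots,p_4$ does not change $\cR(P,Q)$. As $H$ is symmetric, it does not change the constructible pairs either. We may thus assume that
\begin{equation}\label{eq:side}
p_1p_3\le p_2p_4.
\end{equation}
Consider the following conditions.
\begin{enumerate}
\item[(N1)] $0\le\mu\le\nu$.
\item[(N2)] There is $z\in[0,p_4]$ such that
$$\mu\le H(p_1,z),\qquad\nu\le H(p_1,z)+H(p_2,p_3+p_4-z).$$
\item[(N3)] If $p_1p_4>p_2p_3$, there are $x\in[0,p_1]$ and $y\in[0,p_4]$ such that
$$H(x,y)\le\mu,\qquad\nu\le H(x,y)+H(p_1-x,p_3)+H(p_2,p_4-y).$$
\end{enumerate}
Denote the last right-hand side in (N2) by $G(z)$, for $0\le z\le p_3+p_4$. By Lemma~\ref{lem:Phi}(i) it is maximal at $z^*=p_1(p_3+p_4)/(p_1+p_2)$. Assumption \eqref{eq:side} means that $z^*\le p_4$.

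\begin{proposition}\label{prop:nest1}
Under \eqref{eq:side}, every $(\mu,\nu)\in\cR(P,Q)$ satisfies {\rm(N1)--(N3)}.
\end{proposition}

\begin{proof}
Take $\bY$ from Proposition~\ref{prop:reduce}. Condition (N1) follows from $0\le H_P\le H_Q$.

Since $Y_1Y_2=0$, inequality \eqref{eq:jensen} on the events $\{Y_1>0\}$ and $\{Y_1=0\}$ gives both inequalities of (N2) with $z=\EE[(Y_3+Y_4)\one_{\{Y_1>0\}}]$. If this $z$ exceeds $p_4$, we may replace it by $p_4$. Indeed, $G$ decreases to the right of $z^*$, and $\mu\le H(p_1,p_4)$ by \eqref{eq:jensen}.

For (N3), let $p_1p_4>p_2p_3$ and consider the events
$$\Omega_1=\{Y_1>0,\,Y_4>0\},\qquad\Omega_2=\{Y_1>0,\,Y_4=0\},\qquad\Omega_3=\{Y_1=0\}.$$
On them $H_Q(\bY)$ equals $H(Y_1,Y_4)$, $H(Y_1,Y_3)$ and $H(Y_2,Y_3+Y_4)$, respectively. Moreover, $\mu=\EE[H(Y_1,Y_4)\one_{\Omega_1}]$. By \eqref{eq:jensen} and homogeneity, there are $x\le\EE[Y_1\one_{\Omega_1}]$ and $y\le\EE[Y_4\one_{\Omega_1}]$ with $H(x,y)=\mu$. Put $z=\EE[Y_3\one_{\Omega_2}]\le p_3$. Then \eqref{eq:jensen} yields
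\begin{equation}\label{eq:three}
\nu\le H(x,y)+H(p_1-x,z)+H(p_2,p_3+p_4-y-z).
\end{equation}

Suppose that $(p_1-x)(p_4-y)\ge p_2p_3$. The sum of the last two terms in \eqref{eq:three} then increases in $z\in[0,p_3]$ by Lemma~\ref{lem:Phi}(i), or vanishes identically if $p_1-x=p_2=0$. Taking $z=p_3$ gives (N3).

Otherwise there is $t\in(0,1)$ with $(p_1-tx)(p_4-ty)=p_2p_3$. From \eqref{eq:three} and superadditivity,
\begin{align*}
\nu&\le H(tx,ty)+H(p_1+p_2-tx,\;p_3+p_4-ty)\\
&=H(tx,ty)+H(p_1-tx,p_3)+H(p_2,p_4-ty).
\end{align*}
The equality holds because the last two vectors are proportional. So $(tx,ty)$ satisfies (N3).
\end{proof}

\begin{proposition}\label{prop:nest2}
Every pair $(\mu,\nu)$ satisfying {\rm(N1)--(N3)} is constructible.
\end{proposition}

\begin{proof}
We use Lemma~\ref{lem:quad} again. All weight vectors below are simple. The lower left quadrant contains $(0,0)$. With $z$ from (N2), the vectors $(p_1,0,0,z)$ and $(0,p_2,p_3,p_4-z)$ give a pair in the upper right quadrant. A suitable multiple of the first vector alone gives $(\mu,\mu)$, which lies in the lower right quadrant.

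If $p_1p_4\le p_2p_3$, then $z^*\le p_3$. The vectors $(p_1,0,z^*,0)$ and $(0,p_2,p_3-z^*,p_4)$ give $(0,G(z^*))$, which lies in the upper left quadrant by (N2). If $p_1p_4>p_2p_3$, take $x,y$ from (N3). Then $(x,0,0,y)$, $(p_1-x,0,p_3,0)$ and $(0,p_2,0,p_4-y)$ give a pair in that quadrant.
\end{proof}

This completes the solution of the bivariate two-point problem.

\begin{theorem}\label{thm:nest}
Let $k=2$, and let $P=(a,b)$ and $Q=(u,v)$ be points with $a\le u\le v\le b$, reflected if necessary so that \eqref{eq:side} holds. Then $\cR(P,Q)$ consists exactly of the pairs satisfying {\rm(N1)--(N3)}, and all of them are constructible.

If $m_K(Q)=\nu\in[0,H(u,1-v)]$ is prescribed, the largest value of $m_K(P)$ is the greatest $\mu\le\nu$ satisfying {\rm(N2)}. The smallest value is the least $\mu\ge0$ satisfying {\rm(N3)}.
\end{theorem}

\begin{proof}
Combine Propositions~\ref{prop:nest1} and~\ref{prop:nest2}. Condition (N2) is preserved when $\mu$ decreases, and (N3) when $\mu$ increases. The extreme values follow as in Theorem~\ref{thm:comp}.
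\end{proof}

With more auxiliary variables we can treat any number of nested points.

\begin{theorem}\label{thm:many}
Let $k=2$, let $P_l=(a_l,b_l)$, $l=1,\dots,n$, be nested, and put $a_0=m_0=0$ and $b_0=1$. Then $(m_1,\dots,m_n)\in\cR(P_1,\dots,P_n)$ if and only if there are $x_l,y_l,x_l',y_l'\ge0$ such that, for every $l$,
\begin{gather*}
x_l\le a_l-a_{l-1},\qquad y_l'\le b_{l-1}-b_l,\qquad
\sum_{i\le l}(x_i+x_i')\le a_l,\qquad\sum_{i\le l}(y_i+y_i')\le1-b_l,\\
0\le m_l-m_{l-1}\le H(x_l,y_l)+H(x_l',y_l').
\end{gather*}
\end{theorem}

\begin{proof}
Let $I_l=[a_{l-1},a_l]$ and $J_l=[b_l,b_{l-1}]$. The support of the vector $\bY$ from Proposition~\ref{prop:reduce} is a single cell or a pair $\{I_i,J_j\}$. Such a pair contributes to the defect at $P_l$ exactly when $\max\{i,j\}\le l$, and the contribution is the same for all these $l$. Let $x_l,y_l$ be the expected left and right weights on the event that the support is a pair with $j\le i=l$. Define $x_l',y_l'$ likewise for $i<j=l$. The linear inequalities follow from $\EE\bY=\bp$, and the last one from \eqref{eq:jensen}.

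Conversely, scale each quadruple down so that $m_l-m_{l-1}=H(x_l,y_l)+H(x'_l,y'_l)$. For $l=1,\dots,n$ in turn, form two weight vectors. The first has weight $x_l$ on $I_l$ and total weight $y_l$ on $J_1,\dots,J_l$. The second has weight $y_l'$ on $J_l$ and total weight $x_l'$ on $I_1,\dots,I_l$. The cells $I_l$ and $J_l$ have not been used before, so $x_l$ and $y_l'$ can be placed without exceeding $\bp$. By the inequalities for the partial sums, enough room remains for $x_l'$ and $y_l$.

For $P_i$ with $i<l$, the first vector has no left weight and the second has no right weight. For $i\ge l$, neither has inner weight. Thus both are simple, and together they contribute $m_l-m_{l-1}$ to the defect at $P_i$ if $i\ge l$, and $0$ otherwise. Apply Proposition~\ref{prop:construct}.
\end{proof}

\begin{example}\label{ex:opp}
For the opposite diagonal of $\Psi(C)$ the auxiliary variables can be eliminated. Let $0<a_1<\dots<a_n\le\frac12$, $q_l=a_l-a_{l-1}$ and $s_l=(m_l-m_{l-1})/q_l$. Put $\chi(s)=2s$ on $[0,1]$ and $\chi(s)=2/(2-s)$ on $[1,2)$. Then a copula $C$ with $\Psi(C)(a_l,1-a_l)=a_l-m_l$ for all $l$ exists if and only if
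$$0\le s_l<2\quad\text{and}\quad\sum_{i\le l}q_i\,\chi(s_i)\le a_l\qquad\text{for all }l.$$

Indeed, the system in Theorem~\ref{thm:many} is now convex and invariant under $(x,y,x',y')\mapsto(y',x',y,x)$. So we may assume $y_l'=x_l$ and $x_l'=y_l$. It remains to minimize $x_l+y_l$ subject to $x_l\le q_l$ and $q_ls_l\le2H(x_l,y_l)$. For $s_l=0$ the minimum is $0$. For $s_l>0$ the second constraint says that $x_l>q_ls_l/2$ and $x_l+y_l\ge x_l^2/(x_l-q_ls_l/2)$. This requires $s_l<2$, and the minimum $q_l\chi(s_l)$ is attained at $x_l=q_l\min\{s_l,1\}$.
\end{example}

\section{Bounds on the unit square for a copula in the range of $\Psi$}\label{sec:square}

Now let $k=2$ and $N=\infty$, so that $H(p,q)=p-p^2/(p+q)$. Fix $a\in(0,1)$ and $d\in[a^2,a]$. For a point $(u,v)$ with $0<u\le v<1$ we write
$$\gamma=a-d,\qquad\sigma=\sqrt{d-a^2},\qquad T=1+u-v.$$

We start with the lower bound. Suppose first that $u(1-a)\le a(1-v)$, which implies $u\le a$. Put
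$$c=\min\{a,v\}-u,\qquad z_0=\frac{(1-a)\gamma}{1-a-\gamma},\qquad
w_0=\frac{a(a-c)+\frac12\sigma^2+\sigma\sqrt{c(a-c)+\frac14\sigma^2}}d,$$
$$B=\begin{cases}
u-\gamma;&\text{if }v\ge a,\\[1mm]
u-\gamma-\dfrac{(a-v)(u-z_0)}{a-v+u-z_0};&\text{if }v<a\text{ and }T\gamma<u(1-a),\\[2mm]
0;&\text{otherwise,}
\end{cases}$$
and define
\begin{equation}\label{eq:low1}
\underline K_{a,d}(u,v)=\max\Big\{\frac{u^2}T,\ \frac{u^2}{w_0},\ B\Big\}.
\end{equation}
If $u(1-a)>a(1-v)$, the reflected point falls under the first case, and we define
\begin{equation}\label{eq:low2}
\underline K_{a,d}(u,v)=u+v-1+\underline K_{1-a,\,1-2a+d}(1-v,1-u).
\end{equation}

\begin{proposition}\label{prop:low}
The minimum of $K(u,v)$ over all $K=\Psi(C)$ with $K(a,a)=d$ is $\underline K_{a,d}(u,v)$.
\end{proposition}

\begin{proof}
Passing to survival copulas, we may assume that $u(1-a)\le a(1-v)$. We must maximize the defect $\mu$ at $(u,v)$, given the defect $\nu=\gamma$ at $(a,a)$.

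If $v\ge a$, Theorem~\ref{thm:nest} applies with cell lengths $(u,a-u,v-a,1-v)$, and our assumption is \eqref{eq:side}. The relevant conditions are (N2) and $\mu\le\gamma$. The latter is $K(u,v)\ge B$. In (N2) we substitute $w=u+z$.

If $v<a$, Theorem~\ref{thm:comp} applies with cell lengths $(u,v-u,a-v,0,1-a)$. The relevant conditions are (C2) and (C3). The former reads $\mu\le\Phi(\gamma;1-a,a-v,u)$. In Lemma~\ref{lem:Phi}(ii) we have $H(1-a,z^*)=u(1-a)/T$ and $H(1-a,z_0)=\gamma$. So (C2) is $K(u,v)\ge B$ if $T\gamma<u(1-a)$, and $K(u,v)\ge u^2/T$ otherwise. In (C3) we may take $x=u$ because $p_4=0$, and we substitute $w=u+a-v+y$.

In both cases the remaining condition says that $K(u,v)\ge u^2/w$ for some $w\in[a-c,T]$ with
$$\frac{(a-c)^2}w+\frac{c^2}{1-w}\le d,$$
where the second term is absent if $c=0$. This inequality is equivalent to
$$dw^2-\big(2a(a-c)+\sigma^2\big)w+(a-c)^2\le0,$$
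and the larger root of the quadratic is $w_0$. Some admissible $w$ exists, because the value $d$ is attainable. So the largest admissible $w$ is $\min\{T,w_0\}$, which proves \eqref{eq:low1}.
\end{proof}

We turn to the upper bound. For $u\le a\le v$ let
\begin{align*}
\rho(u,v)&=u(a-u)+2(a-u)(v-a)+(v-a)(1-v),\\
h(u,v)&=a(u+v-a)+\tfrac12\sigma^2+\sigma\sqrt{\rho(u,v)+\tfrac14\sigma^2}.
\end{align*}
For an arbitrary point put $u'=\min\{u,a\}$ and $v'=\max\{v,a\}$, and define
\begin{equation}\label{eq:up}
\overline K_{a,d}(u,v)=\min\big\{u,\ u-u'+h(u',v')\big\}.
\end{equation}

\begin{proposition}\label{prop:up}
The maximum of $K(u,v)$ over all $K=\Psi(C)$ with $K(a,a)=d$ is $\overline K_{a,d}(u,v)$.
\end{proposition}

\begin{proof}
If $a\le u$, then by Theorem~\ref{thm:comp} the least defect at $(u,v)$ is the least $\nu\ge0$ with $\gamma\le\Phi(\nu;1-v,v-a,a)$. This does not depend on $u$. If $v\le a$, it is the least $\mu\ge0$ with $\gamma\le\Phi(\mu;u,a-u,1-a)$, which does not depend on $v$. Hence the least defects at $(u,v)$ and $(u',v')$ agree, and we may assume $u\le a\le v$. Since $h(a,a)=d$, we may also assume $(u,v)\ne(a,a)$, so that $\rho=\rho(u,v)>0$.

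Let $\bp=(u,a-u,v-a,1-v)$, $s=p_1+p_3\in(0,1)$ and $\Delta=u-as$. Direct calculation gives
$$\Delta=p_1p_4-p_2p_3,\qquad\rho+\Delta=s(1-s).$$
The number $\tau_0=h(u,v)-as\ge0$ is the larger root of $\tau^2=\sigma^2(\rho+\tau)$, and the other root is not positive.

Let $\bY$ be the vector of increments of the random distribution function of $K$ over the four cells. Put $X=Y_1+Y_2$, $Z=Y_1+Y_3$ and $\tau=K(u,v)-as$. Then $\EE X=a$, $\Var X=\sigma^2$, $\EE Z=s$ and $K(u,v)=u-\EE[Y_1Y_4]$. We have
$$XZ=Y_1(1-Y_4)+Y_2Y_3\ge Y_1(1-Y_4),\qquad Z(1-Z)\ge Y_1Y_4.$$
Taking expectations, we get
\begin{equation}\label{eq:cov}
\tau\le\Cov(X,Z),\qquad\Var Z\le\rho+\tau.
\end{equation}
The Cauchy--Schwarz inequality gives $\tau\le\sigma\sqrt{\rho+\tau}$, so $\tau\le\tau_0$. Thus $K(u,v)\le\min\{u,h(u,v)\}$. It remains to attain this value.

If $\Delta\le0$, condition (N3) is vacuous, also after reflection. So $K(u,v)=u$ is attained by Theorem~\ref{thm:nest}.

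If $0<\Delta\le\tau_0$, then $\Delta^2\le\sigma^2s(1-s)$. The vectors $(p_1,0,p_3,0)$ and $(0,p_2,0,p_4)$ give defect $0$ at $(u,v)$, and at $(a,a)$ they give
$$H(p_1,p_3)+H(p_2,p_4)=a-a^2-\frac{\Delta^2}{s(1-s)}\ge\gamma.$$
Scaling them down, we obtain a copula with values $d$ at $(a,a)$ and $u$ at $(u,v)$.

Finally, let $\tau_0<\Delta$. Then $\theta=\tau_0/(\rho+\tau_0)$ satisfies $0\le\theta<\Delta/(s(1-s))<1$. Therefore
$$\alpha=a-\theta s>\frac{p_2}{1-s},\qquad\beta=1-a-\theta(1-s)>\frac{p_3}s,\qquad\alpha+\beta=1-\theta.$$
Let $\bY$ now take the values
$$(0,\alpha,0,1-\alpha),\qquad(1-\beta,0,\beta,0),\qquad\tfrac1{1-\theta}(\alpha,0,0,\beta)$$
with probabilities $p_2/\alpha$, $p_3/\beta$ and $1-p_2/\alpha-p_3/\beta>0$. Define $X$ and $Z$ as before. For each of the three values, $X-a=\theta(Z-s)$. Since $\EE Y_2=p_2$ and $\EE Y_3=p_3$, we also have $\EE(X-a)=\EE(Z-s)$. Hence both expectations vanish, and $\EE\bY=\bp$.

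Apply Proposition~\ref{prop:construct} to the three values multiplied by their probabilities. It gives a copula $A$ with $A(a,a)=\EE X^2$ and $A(u,v)=u-\EE[Y_1Y_4]$. Here $Y_2Y_3=0$ and $Z(1-Z)=Y_1Y_4$, so both inequalities in \eqref{eq:cov} are equalities for $\tau=A(u,v)-as$. Thus $\tau=\theta\Var Z=\theta(\rho+\tau)$, which means $\tau=\tau_0$. Also $\Var X=\theta^2(\rho+\tau_0)=\sigma^2$. So $A(a,a)=d$ and $A(u,v)=h(u,v)$.
\end{proof}

We arrive at the exact bounds on the whole square.

\begin{theorem}\label{thm:square}
Let $a\in(0,1)$, $d\in[a^2,a]$ and $0<u\le v<1$. If $\Psi(C)(a,a)=d$, then
$$\underline K_{a,d}(u,v)\le\Psi(C)(u,v)=\Psi(C)(v,u)\le\overline K_{a,d}(u,v),$$
where the bounds are given by \eqref{eq:low1}, \eqref{eq:low2} and \eqref{eq:up}. Every value in this interval equals $\Psi(A_1)(u,v)$ for some checkerboard copula $A_1$ with $\Psi(A_1)(a,a)=d$.
\end{theorem}

\begin{proof}
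The endpoints are given by Propositions~\ref{prop:low} and~\ref{prop:up}. By Theorems~\ref{thm:comp} and~\ref{thm:nest}, the attainable pairs of defects are exactly the constructible ones, and these form a convex set.
\end{proof}

\begin{remark}\label{rem:scale}
For $u=v$ these formulas reduce to the bounds of \cite[Theorems~5.5 and~6.8]{DKS26}. They also describe $\cR(P,Q)$ for any nested points $P=(a,b)$ and $Q=(u,v)$. Indeed, (N1)--(N3) are homogeneous in $(p_1,\dots,p_4,\mu,\nu)$. Hence $\cR(P,Q)=T\,\cR(P',Q')$, where $P'=\big(\frac aT,1-\frac{1-b}T\big)$ and the point $Q'=\big(\frac uT,\frac uT\big)$ is diagonal.
\end{remark}

\begin{example}
Let $a=\frac25$, $d=\frac15$ and $(u,v)=(\frac3{10},\frac12)$. Then $\sigma=\gamma=\frac15$, $T=\frac45$, $w_0=\frac9{10}$ and $B=\rho=\frac1{10}$. The exact range is
$$\frac9{80}\le\Psi(C)\big(\tfrac3{10},\tfrac12\big)\le\frac{9+\sqrt{11}}{50}\approx0.246.$$
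For a general copula with the same value at $(a,a)$ the range is $[\frac1{10},\frac3{10}]$.
\end{example}

\section{Concluding remarks}

We found all pairs of values that a copula in $\cE_{2,N}$ can take at two given points, for every $N\le\infty$, and all pairs of diagonal values in every class $\cE_{k,N}$. For the range of $\Psi$, these sets are given by closed formulas when one point is diagonal or the points are nested. For two comparable points off the diagonal, the lower bound for the copula still involves (C3), a convex optimization problem in the two auxiliary variables $x$ and $y$.

Points off the diagonal in dimension $k>2$ are not covered. There the copula is no longer affine along the moves used in Proposition~\ref{prop:reduce}, so a different reduction would be needed. We have also not treated the problem with several prescribed diagonal values raised in \cite{DKS26}. Example~\ref{ex:opp} shows that its counterpart for the opposite diagonal has an explicit answer.

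\end{document}
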